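\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
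\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\tDe}{\widetilde{\boldsymbol{\Delta}}}
\newcommand{\tz}{\widetilde{\boldsymbol{\zeta}}}
\newcommand{\Ld}{(\boldsymbol{\Lambda}^{\dagger})^{-1/2}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{\bf The non-null distribution of the two-sample projection-based test for sparse functional data: a correction with an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power calculations for the projection-based test of \citet{wang} rest on Theorem~1 of \citet{KL}, which states an exact non-null distribution for a Hotelling statistic built from shrinkage scores. That theorem is false as stated, so it cannot be proved at full strength. This article gives three counterexamples and an elementary proof of a corrected theorem. For Gaussian shrinkage scores, one linear regression gives the exact law of the statistic under arbitrary group covariances. It also shows that the stated formula, once its noncentrality is corrected, is exact if and only if the two covariances are equal. When they differ by a relative amount $\varepsilon$, the corrected formula gives the power with error $O(\varepsilon^2/n)$, uniformly in the effect size. For non-Gaussian shrinkage scores it remains asymptotically valid. The uncorrected formula can overstate the power even in large samples.
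\end{abstract}

\section{Introduction}

Clinical trials often compare two groups whose members are each measured at a few irregular times. Functional data methods summarize such a subject by predicted principal component scores \citep{yao}, known as shrinkage scores, and \citet{wang} tests equality of the mean trajectories with a Hotelling statistic $T_n$ computed from them. To plan a trial around this test, one needs the distribution of $T_n$ under the alternative. The two groups of scores may then have different covariances.

Unequal covariances are a classical difficulty. \citet{hsu} studied their effect on the pooled $t$-test, and \citet{ito} their large-sample effect on its multivariate version. \citet{nel90} derived exact distributions of Behrens--Fisher statistics. A second line of work replaces a sum of Wishart matrices by a single Wishart matrix with matched moments \citep{nel86}. Error bounds for approximations of this type were recently obtained by Stein's method, for matrices by \citet{baillyA} and for scalars by \citet{baillyB}. The closest work is that of \citet{KL}. They combine the approximation of \citet{nel86} with a theorem on inverse Wishart matrices and a theorem on Gaussian quadratic forms, state the outcome as an equality in distribution, and base a power and sample size (PASS) formula on it. All references to their paper are to the arXiv version of October 2023.

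In this article we show that the equality fails under its stated hypotheses, for three separate reasons. The mean difference of the shrinkage scores is not that of the true scores. The Wishart step is inexact, as the original derivation itself notes. Finally, Gaussian true scores need not give Gaussian shrinkage scores. We therefore do not prove the original statement. We prove a corrected one, determine when the original form is exact for Gaussian shrinkage scores, and bound its error otherwise.

Our proof of the exact result uses none of the three imported results and no Wishart theory. Its device, a rotation followed by a regression, is classical for equal covariances \citep{wijsman,anderson}, and we claim no novelty in that case. We observe that the device still works for unequal covariances, and that it then settles exactness by a comparison of tails. The error bound expands a conditional probability in the sample covariance, an idea due to \citet{welch} and \citet{james}. We expand about a coupled equal-covariance sample, which makes the bound vanish in the exact case.

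Section~\ref{sec:frame} describes the test and states the results. Section~\ref{sec:pass} gives the corrected PASS formula, Section~\ref{sec:ex} the counterexamples, and Section~\ref{sec:disc} a discussion. The proofs are in Section~\ref{sec:proofs} of the Supplementary material, which follows the references.

\section{Projection-based testing framework}\label{sec:frame}

Subject $i=1,\dots,n_g$ of group $g=1,2$ provides the measurements
\begin{equation}\label{eq:model}
Y_{ij,g}=X_{i,g}(T_{ij,g})+\epsilon_{ij,g},\qquad j=1,\dots,N_{i,g}.
\end{equation}
Within a group, the trajectories are i.i.d.\ elements of $\mathcal L^2(\mathcal T)$, with $\mathcal T$ compact. They have mean $\mu_g$ and a covariance $\Sigma(s,t)=\sum_k\lambda_k\psi_k(s)\psi_k(t)$ common to both groups, where the $\psi_k$ are orthonormal and $\lambda_1\ge\lambda_2\ge\dots\ge0$. The errors are i.i.d.\ with mean zero and variance $\tau^2>0$. The counts $N_{i,g}$ are i.i.d.\ and bounded, and the times are i.i.d.\ with a bounded density. All these variables are mutually independent. Put $\eta=\mu_1-\mu_2$. As in \citet{KL}, the reference mean $\mu_0$ is one of $\mu_1,\mu_2$, and the true scores are $\langle X_{i,g}-\mu_0,\psi_k\rangle$. The model parameters are known and the truncation level $K$ is fixed.

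Consider a subject with time vector $\bT$ and response vector $\mathbf Y$, and let functions act on $\bT$ entrywise. Put $\bPsi=(\psi_1(\bT),\dots,\psi_K(\bT))$, $\bTh=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ and $\bG=\Cov(\mathbf Y\mid\bT)$. The subject's shrinkage score is
\begin{equation}\label{eq:blup}
\tz=\bH\{\mathbf Y-\mu_0(\bT)\},\qquad \bH=\bTh\bPsi^\top\bG^{-1}.
\end{equation}
Conditioning on $\bT$ gives the difference of its two group means, and its covariance in group $g$:
\begin{equation}\label{eq:moments}
\tDe=\E\{\bH\eta(\bT)\},\qquad
\bL_g=\bL_0+\Cov\{\bH(\mu_g-\mu_0)(\bT)\},
\end{equation}
where $\bL_0=\E(\bH\bG\bH^\top)$ is assumed positive definite. See also Eq.~(2.11) of \citet{wang}.

Write $n=n_1+n_2$, $m=n-2$ and $r=n-K-1$, and assume $n_1,n_2\ge2$ and $r\ge1$. Let $\bD$ be the difference of the two sample means of the shrinkage scores, and $\widetilde\bL$ their pooled sample covariance with divisor $m$. The test rejects $H_0:\eta=0$ when
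\[
T_n=\frac{n_1n_2}{n}\,\bD^\top\widetilde\bL^{-1}\bD
\quad\text{exceeds}\quad t_\alpha=\frac{mK}{r}F_\alpha(K,r),
\]
where $F_\alpha$ denotes the upper $\alpha$ quantile of the $F$ distribution.

\subsection{Exact non-null distribution of the test}

We first recall the formula in question. Let $\kappa=n_1/n_2$, $c_n=n_2(1+1/\kappa)/m$ and $\phi(\bA)=\tr(\bA^2)+(\tr\bA)^2$, and define
\begin{gather*}
\bL^\dagger=\bL_1+\kappa\bL_2,\qquad \bO=\Ld\bL_1\Ld,\\
\bO^\dagger=\kappa(\kappa-n_2^{-1})\bO+(1-n_2^{-1})(\bI-\bO)=\sum_{k=1}^Kd_k\bu_k\bu_k^\top,\\
\nu=\frac{n_2\,\phi(\bO^\dagger)}{\kappa^2(\kappa-n_2^{-1})\phi(\bO)+(1-n_2^{-1})\phi(\bI-\bO)},
\end{gather*}
with orthonormal $\bu_k$. For $\ba\in\mathbb R^K$ put
\begin{equation}\label{eq:star}
Q(\ba)=\sum_{k=1}^Kd_k^{-1}\chi_1^2\Big(n_1\{\bu_k^\top\Ld\ba\}^2\Big),\qquad
c_nT^*(\ba)=\frac{Q(\ba)}{\chi^2_{\nu-K+1}/\nu},
\end{equation}
where all the chi-squared variables are independent. Whenever $T^*$ appears we assume $\nu>K-1$, so that it is defined. By \eqref{eq:nu} below, this holds if $n_1,n_2>K$.

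Theorem~1 of \citet{KL} asserts that, if the true scores are Gaussian, then
\begin{equation}\label{eq:claim}
T_n\eqd T^*(\bDe),\qquad \bDe=(\langle\eta,\psi_1\rangle,\dots,\langle\eta,\psi_K\rangle)^\top.
\end{equation}
Section~\ref{sec:ex} disproves this. Their derivation takes the \emph{shrinkage} scores to be Gaussian, and the next theorem says what is true under that assumption. To state it, put
\[
p_g=\frac{n_g-1}{m},\qquad \bL=p_1\bL_1+p_2\bL_2,\qquad \bC_g=\bL^{-1/2}\bL_g\bL^{-1/2}.
\]

\begin{thm}\label{thm:exact}
Assume that the shrinkage scores are Gaussian in each group.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:exact}
c_nT_n=\frac QV,\qquad Q\eqd Q(\tDe),\qquad V=\frac1m\sum_{j=1}^{r}\big(b_j+\sqrt{w_j}\,z_j\big)^2,
\end{equation}
where $z_1,\dots,z_r$ are i.i.d.\ standard normal and independent of $(Q,(b_j,w_j)_{j\le r})$. The random variables $b_j,w_j$ are given in \eqref{eq:bw}. Each $w_j$ lies between the smallest and the largest of the eigenvalues of $\bC_1$ and $\bC_2$. If $\bL_1=\bL_2$, then $b_j=0$ and $w_j=1$.
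\item[(b)] For any $\ba\in\mathbb R^K$, the identity $T_n\eqd T^*(\ba)$ holds if and only if
\[
\bL_1=\bL_2\qquad\text{and}\qquad \ba^\top\bL^{-1}\ba=\tDe^\top\bL^{-1}\tDe .
\]
\end{enumerate}
\end{thm}

Thus the numerator in \eqref{eq:star} is exact once $\bDe$ is replaced by $\tDe$. The two vectors differ because \eqref{eq:blup} is the best linear predictor for a subject with mean $\mu_0$, and is in general biased in the other group. For example, if $\eta$ lies in the span of $\psi_1,\dots,\psi_K$, then $\tDe=\E(\bH\bPsi)\bDe=\bL_0\bTh^{-1}\bDe$.

\subsection{Approximate and asymptotic non-null distribution of the test}

For unequal covariances, Theorem~\ref{thm:exact} leaves only the possibility that \eqref{eq:star} is a good approximation. The next theorem confirms this. Let $\|\cdot\|$ be the Euclidean or Frobenius norm, and put $\varepsilon=\|\bC_1-\bC_2\|$.

\begin{thm}\label{thm:bound}
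Assume that the shrinkage scores are Gaussian in each group, that $n\ge K+18$, and that $\min(n_1,n_2)\ge qn$ for some $q>0$. Then, for every $t_0>0$,
\[
\sup_{0\le t\le t_0}\big|\PP(T_n\le t)-\PP\{T^*(\tDe)\le t\}\big|\le\frac{C\varepsilon^2}{n},
\]
where $C$ depends only on $K$, $q$ and $t_0$.
\end{thm}

The constant does not depend on $\tDe$, $\bL_1$ or $\bL_2$. Moreover, $\varepsilon$ is bounded in terms of $K$ and $q$, so the error is always $O(1/n)$. The last result needs no Gaussian assumption. In particular, it applies when only the true scores are Gaussian, as in \eqref{eq:claim}.

\begin{prop}\label{prop:asy}
In model \eqref{eq:model}, let the mean difference $\eta_n$ converge in $\mathcal L^2(\mathcal T)$, with the laws of the designs, the errors and the centered trajectories fixed. Let $n_1/n\to q\in(0,1)$ and $t_n\to t\in(0,\infty)$. Then
\[
\PP(T_n\le t_n)-\PP\{T^*(\tDe)\le t_n\}\longrightarrow0.
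\]
If $\eta_n=n^{-1/2}\eta_0$, then $T_n$ converges in law to $\chi^2_K\{q(1-q)\tDe_0^\top\bL_0^{-1}\tDe_0\}$, where $\tDe_0=\E\{\bH\eta_0(\bT)\}$.
\end{prop}

\section{Power and sample size (PASS) calculation formula}\label{sec:pass}

The corrected power function is
\begin{equation}\label{eq:power}
\mathcal P_{n,\kappa}(\eta)=\PP\{T^*(\tDe)>t_\alpha\},
\end{equation}
and a sample size is obtained by increasing $n$ until \eqref{eq:power} reaches the target. The critical value $t_\alpha$ converges as $n\to\infty$, so the preceding results apply to it. For Gaussian shrinkage scores, \eqref{eq:power} is exact when $\bL_1=\bL_2$ and has error $O(\varepsilon^2/n)$ otherwise. In general its error tends to zero under both fixed and local alternatives.

The algorithm of \citet{KL} already simulates a large sample of shrinkage scores to estimate $\bL_1$ and $\bL_2$. The difference of the group averages of those scores estimates $\tDe$. It should replace the numerical integrals $\langle\eta,\psi_k\rangle$.

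\section{Counterexamples}\label{sec:ex}

In all three cases $\mathcal T=[0,1]$, each subject has $N$ uniform observation times, and the errors are standard normal. We take $X_{i,g}=\mu_g+U_{i,g}\psi_1$ with $U_{i,g}$ standard normal, $K=1$ and $\mu_0=\mu_2=0$. The hypotheses of \eqref{eq:claim} hold in each case. Put $\rho=N/(N+1)$.

\subsection{Case 1: the noncentrality}

Let $\psi_1=1$ and let $\eta=\delta\ne0$ be constant. Then $\bG=\mathbf 1\mathbf 1^\top+\bI$ and $\bH=\mathbf 1^\top/(N+1)$, so the shrinkage score is $\rho$ times the subject's average response. It is Gaussian with variance $\rho^2(1+1/N)=\rho$ in both groups, and $\tDe=\rho\delta$, whereas $\bDe=\delta$. Here $T_n$ is the square of the ordinary two-sample $t$ statistic of the subject averages. It has the noncentral $F(1,m)$ law with noncentrality
\[
\frac{n_1n_2}{n}\,\delta^2\rho,\qquad\text{whereas \eqref{eq:claim} gives}\qquad \frac{n_1n_2}{n}\,\frac{\delta^2}{\rho}.
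\]
Hence \eqref{eq:claim} fails at every sample size.

The error does not vanish in large trials. Suppose that \eqref{eq:claim} is used to plan for $80\%$ power at level $5\%$, and let $\delta\to0$. The true power tends to $\PP\{|Z+\rho a|>1.96\}$, where $Z$ is standard normal and $a\approx2.80$. The sample size actually needed is asymptotically $\rho^{-2}$ times the planned one. Table~\ref{tab} gives some values. Note also that removing visits lowers the true power in this example, but raises the power computed from \eqref{eq:claim}. Table~2 of \citet{KL} shows a similar rise, so that table should not be read as evidence that the test is immune to missing data.

\begin{table}[ht]
\centering
\caption{Case 1: large-sample behavior of a trial planned for $80\%$ power using \eqref{eq:claim}.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline\hline
Visits per subject, $N$ & 2 & 4 & 8\\ \hline
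True power & 0.46 & 0.61 & 0.70\\
Needed size divided by planned size & 2.25 & 1.56 & 1.27\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Case 2: the denominator}

Let $\psi_1=1$ and $\eta=\delta+\Phi^{-1}$, where $\Phi^{-1}\in\mathcal L^2[0,1]$ is the standard normal quantile function. The score is again $\rho$ times the average response. The variables $\Phi^{-1}(T_{ij,g})$ are i.i.d.\ standard normal, so the shrinkage scores are exactly Gaussian, with $\bL_1=\rho+\rho^2/N$ and $\bL_2=\rho$. By Theorem~\ref{thm:exact}(b), $T_n\eqd T^*(\ba)$ fails for every $\ba$. No correction of the noncentrality can therefore restore \eqref{eq:claim}.

\subsection{Case 3: normality of the shrinkage scores}

Let $N=1$, $\psi_1(t)=\sqrt7\,t^3$ and $\eta=0$. Then \eqref{eq:claim} says that $T_n\sim F(1,m)$. Given its observation time $t$, a shrinkage score is centered normal with variance $7t^6/(1+7t^6)$. Its unconditional density is therefore bounded below on $[1,3]$. By considering times with $\sqrt7\,t^3\le s$, we see that it lies in $[-s,s]$ with probability at least a constant times $s^{1/3}$, for $0<s\le1/2$.

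Consider the event that the first score $x$ of group 1 lies in $[1,2]$, the other scores of group 1 lie in $[x,x+s]$, and all scores of group 2 lie in $[-s,s]$. On this event $\bD\ge1/2$ and $\widetilde\bL\le ns^2/m$. Hence, for some $c,c'>0$ not depending on $s$,
\[
\PP(T_n\ge c's^{-2})\ge c\,s^{\,n_1-1+n_2/3}.
\]
Under the $F(1,m)$ law this probability would be $O(s^{\,n_1+n_2-2})$ as $s\to0$. Since $n_2\ge2$, this is a contradiction. So \eqref{eq:claim} can fail even under $H_0$, and the assumption of Theorem~\ref{thm:exact} cannot be replaced by normality of the true scores.

\section{Conclusion and discussion}\label{sec:disc}

The formula of \citet{KL} is not an exact distribution in general, but it is a valid approximation to the power once its noncentrality is computed from the shrinkage scores. For Gaussian shrinkage scores, a single regression gives the exact law and identifies the cases where the formula is exact. All our results treat the eigencomponents as known, as the original theorem does. We have not studied the effect of estimating them, and we give no rate of convergence for non-Gaussian shrinkage scores.

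\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\bf\Large Supplementary material}
\end{center}

\section{Proof of theorems}\label{sec:proofs}

Throughout, write $V_a=\chi^2_{a-K+1}/a$ and
\[
\bxi=\sqrt{n_1n_2/n}\;\bL^{-1/2}\bD,\qquad \bS=\bL^{-1/2}\widetilde\bL\bL^{-1/2},\qquad\text{so that}\quad T_n=\bxi^\top\bS^{-1}\bxi.
\]
Put $\bJ=(\sqrt{n_1m}/n_2)\Ld\bL^{1/2}$ and $\bA_g=\bJ\bC_g\bJ^\top$. Then $\bA_1=(\kappa m/n_2)\bO$ and $\bA_2=(m/n_2)(\bI-\bO)$. Since $p_1\bC_1+p_2\bC_2=\bI$, the definitions of $\bO^\dagger$ and $\nu$ become
\begin{equation}\label{eq:dict}
\begin{gathered}
\bO^\dagger=p_1\bA_1+p_2\bA_2=\bJ\bJ^\top,\\
\frac m\nu=\frac{p_1\phi(\bA_1)+p_2\phi(\bA_2)}{\phi(\bO^\dagger)}=1+p_1p_2\frac{\phi(\bA_1-\bA_2)}{\phi(\bO^\dagger)}.
\end{gathered}
\end{equation}
The last equality holds because $\phi$ is a quadratic form. It is positive definite on symmetric matrices, so $\nu\le m$, with equality if and only if $\bL_1=\bL_2$.

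\subsection{Proof of Theorem~\ref{thm:exact}}

\emph{The numerator.} The Gaussian vector $\bZ=\sqrt{n_1}\Ld\bD=\sqrt{c_n}\,\bJ\bxi$ has mean $\sqrt{n_1}\Ld\tDe$ and covariance $\bI$. Its coordinates in the basis $(\bu_k)$ are independent, so
\begin{equation}\label{eq:num}
Q:=c_n\|\bxi\|^2=\bZ^\top(\bJ\bJ^\top)^{-1}\bZ=\sum_kd_k^{-1}(\bu_k^\top\bZ)^2\eqd Q(\tDe).
\end{equation}

\emph{The denominator.} In each group, apply to the $n_g$ scores an orthogonal $n_g\times n_g$ matrix with constant first row. This separates the sample mean from $n_g-1$ independent centered vectors. Hence $m\bS=\bX^\top\bX$, where the $m\times K$ matrix $\bX$ is independent of $\bxi$ and has independent rows, $n_g-1$ of them with law $N(0,\bC_g)$.

Condition on $\bxi$. Choose an orthogonal matrix $\mathbf O$ with first column $\bth=\bxi/\|\bxi\|$, and write $\bX\mathbf O=(\by,\bX_0)$, where $\by$ is the first column. Let $\mathcal E\subseteq\mathbb R^m$ be the orthogonal complement of the columns of $\bX_0$. It has dimension $m-K+1=r$ almost surely. With $\Pi$ the orthogonal projection onto $\mathcal E$, block inversion gives
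\[
T_n=m\|\bxi\|^2\big\{(\mathbf O^\top\bX^\top\bX\mathbf O)^{-1}\big\}_{11}=\frac{\|\bxi\|^2}{\|\Pi\by\|^2/m}.
\]
Now condition on $\bX_0$ as well. The entries of $\by$ are independent and normal, with variance $1/(\bth^\top\bC_g^{-1}\bth)$ in the rows from group $g$. This number lies between the extreme eigenvalues of $\bC_g$. Choose an orthonormal basis $\bv_1,\dots,\bv_r$ of $\mathcal E$ that diagonalizes the conditional covariance of $\Pi\by$, and set
\begin{equation}\label{eq:bw}
b_j=\E(\bv_j^\top\by\mid\bxi,\bX_0),\qquad w_j=\operatorname{Var}(\bv_j^\top\by\mid\bxi,\bX_0).
\end{equation}
Then $\bv_j^\top\by=b_j+\sqrt{w_j}\,z_j$, where the $z_j$ are i.i.d.\ standard normal and independent of $(\bxi,\bX_0)$. Each $w_j$ is a weighted average of the conditional variances of the entries of $\by$. If $\bL_1=\bL_2$, then $\bC_g=\bI$ and $\by$ is conditionally standard normal, so $b_j=0$ and $w_j=1$. This proves (a).

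\emph{The tails.} The $w_j$ are bounded away from zero. So, given $(\bxi,\bX_0)$, the vector $(\bv_j^\top\by)_{j\le r}$ has a density bounded by a nonrandom constant. Thus $\PP(V\le v\mid Q)\le Cv^{r/2}$ for all $v>0$. For $x\ge1$ we get
\begin{align*}
\PP(c_nT_n>x)&\le C\,\E(Q^{r/2})\,x^{-(m-K+1)/2},\\
\PP\{c_nT^*(\ba)>x\}&\ge\PP\{Q(\ba)>1\}\,\PP(V_\nu<1/x)\ge c\,x^{-(\nu-K+1)/2},
\end{align*}
with $c,C>0$ not depending on $x$. Equality in law therefore forces $\nu\ge m$, and so $\bL_1=\bL_2$ by \eqref{eq:dict}.

When $\bL_1=\bL_2$, we have $\nu=m$ and $\Cov(\bxi)=\bI$. By (a), and by \eqref{eq:num} with $\ba$ in place of $\tDe$, both $T_n$ and $T^*(\ba)$ are then distributed as $m\chi^2_K(\gamma)/\chi^2_r$ with independent numerator and denominator. The respective values of $\gamma$ are $(n_1n_2/n)\tDe^\top\bL^{-1}\tDe$ and $(n_1n_2/n)\ba^\top\bL^{-1}\ba$. This law is strictly stochastically increasing in $\gamma$, which proves (b). \qed

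\subsection{Proof of Theorem~\ref{thm:bound}}

We first record two bounds on $\nu$, which need no distributional assumption:
\begin{equation}\label{eq:nu}
\nu\ge\min(n_1,n_2)-1,\qquad 0\le m/\nu-1\le\varepsilon^2/4.
\end{equation}
Both follow from \eqref{eq:dict}. For the first, the $\bA_g$ are positive definite, so $\phi(\bO^\dagger)\ge\sum_gp_g^2\phi(\bA_g)\ge\min(p_1,p_2)\sum_gp_g\phi(\bA_g)$. For the second, $\bA_1-\bA_2=\bJ(\bC_1-\bC_2)\bJ^\top$ has norm at most $\varepsilon\|\bO^\dagger\|$ and trace at most $\varepsilon\tr\bO^\dagger$ in absolute value.

From now on $C$ denotes constants depending only on $K,q,t_0$. Since $p_g\ge q/2$ and $\bC_g\preceq\bI/p_g$, we have $\varepsilon\le C$. Also $r\ge n/(K+2)$. Fix $t\in[0,t_0]$ and put $h(\bM)=\PP(\bxi^\top\bM^{-1}\bxi\le t)$ for nonrandom positive definite $\bM$. By independence and \eqref{eq:num}, the two probabilities in the theorem are $\E h(\bS)$ and $\E h(V_\nu\bI)$. We compare each with $\E h(V_m\bI)$.

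\medskip\noindent\emph{Step 1: a Taylor bound.} Let $\omega(\bM)=C(1+\|\bM\|)^K(1+\|\bM^{-1}\|)^2$, with $C$ large enough. We claim that, for all positive definite $\bM$ and $\bM_1$,
\begin{gather}
\|h'(\bM)\|\le\omega(\bM),\qquad \|h'(\bM)-h'(\bI)\|\le\omega(\bM)\|\bM-\bI\|,\label{eq:lip}\\
\big|h(\bM_1)-h(\bM)-h'(\bM)[\bM_1-\bM]\big|\le\omega(\bM)\|\bM_1-\bM\|^2.\label{eq:taylor}
\end{gather}
We have $\Cov(\bxi)=(n_2\bC_1+n_1\bC_2)/n\succeq q\bI$. So the density $f$ of $\bxi$ and its first two derivatives are bounded by $C$, whatever its mean. With $\bA=\bM^{1/2}$,
\[
h(\bM)=\det(\bA)\int_{\|\bx\|^2\le t}f(\bA\bx)\,d\bx,
\]
and the first two derivatives of the right side in $\bA$ are at most $C(1+\|\bM\|)^K$. Let $s$ be the least eigenvalue of $\bM$. As $\bM$ moves along a line at unit speed, $\bA\dot\bA+\dot\bA\bA=\dot\bM$ and $\bA\ddot\bA+\ddot\bA\bA=-2\dot\bA^2$. In an eigenbasis of $\bA$, these give $\|\dot\bA\|\le s^{-1/2}$ and $\|\ddot\bA\|\le s^{-3/2}$. Hence
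\[
\|h^{(k)}(\bM)\|\le C(1+\|\bM\|)^K(1+1/s)^k,\qquad k=1,2.
\]
This gives \eqref{eq:lip}, because the least eigenvalue is at least $\min(1,s)$ on the segment from $\bI$ to $\bM$. If $\|\bM_1-\bM\|\le s/2$, it gives \eqref{eq:taylor} by Taylor's theorem. Otherwise, since $0\le h\le1$, the left side of \eqref{eq:taylor} is at most $\{4/s^2+2\|h'(\bM)\|/s\}\|\bM_1-\bM\|^2$, which also suffices.

\medskip\noindent\emph{Step 2: equalizing the covariances.} Write the rows of $\bX$ from group $g$ as $\bC_g^{1/2}\bx_j$, where $\bx_1,\dots,\bx_m$ are i.i.d.\ $N(0,\bI)$. Let $\bW_g$ be the sum of $\bx_j\bx_j^\top/m$ over these rows, and let $\bS_0=\bW_1+\bW_2$. The regression in the proof of Theorem~\ref{thm:exact}, with $\bC_g=\bI$, shows that $\bx^\top\bS_0^{-1}\bx\eqd\|\bx\|^2/V_m$ for each fixed $\bx$. Therefore
\[
\E h(\bS_0)=\E h(V_m\bI).
\]
It also shows that the diagonal entries of $\bS_0^{-1}$ have the law of $m/\chi^2_r$. Their eighth moment is $m^8/\{(r-2)(r-4)\cdots(r-16)\}\le C$, since $r\ge17$. Now $\|\bS_0^{-1}\|\le\tr\bS_0^{-1}$ and $\|\bS_0\|\le\tr\bS_0\sim\chi^2_{mK}/m$, so $\E\,\omega(\bS_0)^2\le C$ by Cauchy--Schwarz.

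Put $\bR_g=\bC_g^{1/2}-\bI$, so that $\|\bR_g\|\le\|\bC_g-\bI\|\le\varepsilon$. Define the linear maps
\[
L_g(\bM)=\bR_g\bM+\bM\bR_g+\bR_g\bM\bR_g,\qquad L=p_1L_1+p_2L_2.
\]
Then $\|L_g\|\le C\varepsilon$ and $L(\bI)=\sum_gp_g(\bC_g-\bI)=0$. The latter identity says that $2\sum_gp_g\bR_g=-\sum_gp_g\bR_g^2$, and so $\|L\|\le2\varepsilon^2$. Moreover,
\[
\bS-\bS_0=\sum_gL_g(\bW_g)=\sum_gL_g(\bW_g-p_g\bI).
\]
The matrix $m(\bW_g-p_g\bI)$ is a sum of at most $m$ i.i.d.\ centered terms $\bx_j\bx_j^\top-\bI$. Expanding fourth moments gives $\E\|\bW_g-p_g\bI\|^4\le C/n^2$. Thus
\[
\E\|\bS_0-\bI\|^4\le C/n^2,\qquad \E\|\bS-\bS_0\|^4\le C\varepsilon^4/n^2.
\]
By exchangeability of the $\bx_j$, we have $\E(\bW_g\mid\bS_0)=p_g\bS_0$. Hence $\E(\bS-\bS_0\mid\bS_0)=L(\bS_0-\bI)$, which has mean zero. Using \eqref{eq:taylor}, then \eqref{eq:lip} and Cauchy--Schwarz,
\begin{align*}
|\E h(\bS)-\E h(\bS_0)|
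&\le\big|\E\{h'(\bS_0)-h'(\bI)\}[L(\bS_0-\bI)]\big|+\E\{\omega(\bS_0)\|\bS-\bS_0\|^2\}\\
&\le\E\big\{\omega(\bS_0)\big(2\varepsilon^2\|\bS_0-\bI\|^2+\|\bS-\bS_0\|^2\big)\big\}\le C\varepsilon^2/n.
\end{align*}

\medskip\noindent\emph{Step 3: changing the degrees of freedom.} We may assume $\nu<m$. By the beta--gamma factorization, $V_\nu\eqd BV_m$, where $B$ is independent of $V_m$ and $\nu B/m$ has the beta law with parameters $(\nu-K+1)/2$ and $(m-\nu)/2$. Thus
\[
\E B-1=-\frac{(K-1)(m-\nu)}{\nu r},\qquad \operatorname{Var}B\le\frac{m^2}{\nu^2}\,\frac{2(m-\nu)}{r^2}.
\]
By \eqref{eq:nu}, $|\E B-1|+\E(B-1)^2\le C\varepsilon^2/n$. Apply \eqref{eq:taylor} with $\bM=V_m\bI$ and $\bM_1=BV_m\bI$, and average over $B$ first. This gives
\[
|\E h(V_\nu\bI)-\E h(V_m\bI)|\le\frac{C\varepsilon^2}{n}\,\E\{\omega(V_m\bI)(V_m+V_m^2)\}\le\frac{C\varepsilon^2}{n}.
\]
Together with Step 2, this proves the theorem. \qed

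\subsection{Proof of Proposition~\ref{prop:asy}}

Since $\bG\succeq\bPsi\bTh\bPsi^\top+\tau^2\bI$, we have $\tau^2\bH\bH^\top\preceq\bH\bG\bH^\top\preceq\bTh$. So $\bH$ is bounded and $\bL_0$ is finite. The number of visits and the density of the times are also bounded. Hence $\E\|\bH u(\bT)\|^2\le C\int u^2$ for all $u\in\mathcal L^2(\mathcal T)$, where $C$ depends only on the fixed parts of the model.

Let $\eta_\infty$ be the limit of $\eta_n$. Construct the scores under $\eta_n$ and $\eta_\infty$ from the same designs, errors and centered trajectories. Their differences are i.i.d.\ within each group, with second moments tending to zero. Replacing $\eta_n$ by $\eta_\infty$ therefore changes $\sqrt n(\bD-\E\bD)$ by $o(1)$ in mean square. By Cauchy--Schwarz, it changes $\widetilde\bL$ by $o(1)$ in mean and $\bL_g$ by $o(1)$. Since $\bL_g\succeq\bL_0\succ0$, the central limit theorem and the law of large numbers under $\eta_\infty$ give
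\[
\bxi-\E\bxi\overset d\longrightarrow N(0,\boldsymbol\Gamma),\qquad \bS\overset p\longrightarrow\bI,\qquad\text{where }\boldsymbol\Gamma=\lim\Cov(\bxi)\succ0.
\]
In particular, $T_n$ is defined with probability tending to one. By the computation in \eqref{eq:num}, $T^*(\tDe)\eqd\|\bxi^*\|^2/V_\nu$, where $\bxi^*$ is Gaussian with the mean and covariance of $\bxi$ and is independent of $V_\nu$. By \eqref{eq:nu}, $V_\nu\to1$ in probability.

Every subsequence has a further subsequence along which either $\|\E\bxi\|\to\infty$ or $\E\bxi$ converges to some $\bx$. In the first case both statistics tend to infinity in probability. In the second, both converge in law to $\|N(\bx,\boldsymbol\Gamma)\|^2$, which has a continuous distribution function. In either case the difference of the two probabilities tends to zero, which proves the first assertion. If $\eta_n=n^{-1/2}\eta_0$, then $\bL_g\to\bL_0$, $\boldsymbol\Gamma=\bI$ and $\E\bxi\to\sqrt{q(1-q)}\,\bL_0^{-1/2}\tDe_0$. This proves the second. \qed

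\end{document}
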